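# A Sharp Threshold for Nonlinear Sensing with Sparse-Latent Generative Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study compressed sensing with a generative prior when the sensing matrix is replaced by a neural network, and ask how complex that network must be before it saves measurements. The generator is a ReLU network of depth $d$ and width $h$ that is nearly isometric on the $s$-sparse vectors of $\mathbb R^k$. A Gaussian matrix satisfies the set-restricted eigenvalue condition (S-REC) on its range with $O(\Lambda)$ rows, where $\Lambda=sd\log_2(h/s)$. An unrestricted nonlinear sensor needs only $O(s\log(2k/s))$ outputs. We prove that the two rates are separated by a sharp threshold in the number $P$ of linear pieces that the sensor has along a line. For $P\le 2^{(1-\eta)\Lambda}$, nonlinear sensing gains at most a constant factor in the worst case. For $P\ge 2^{(1+\eta)\Lambda}$, the optimal rate is attained for every such generator. With additive slack $\delta$, the threshold moves to $\min\{2^\Lambda,1/\delta\}$. We also give an explicit wide generator of depth $d$ for which an equally wide sensor improves on the Gaussian rate only at depth $(1+o(1))sd$.

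## 1 Introduction

Compressed sensing seeks to recover a signal $x\in\mathbb R^n$ from $m\ll n$ measurements
$$y=\Phi(x)+\text{noise},\tag{1}$$
where the sensor $\Phi:\mathbb R^n\to\mathbb R^m$ is traditionally a matrix. Recovery requires a prior. In the sparse-latent generative model of Killedar, Pokala and Seelamantula (2021), the prior is
$$x=G(z),\qquad z\in\Sigma_s=\{z\in\mathbb R^k:\|z\|_0\le s\},\tag{2}$$
for a neural network $G$. All such signals can be recovered stably if $\Phi$ roughly preserves the distances between them.

Killedar et al. bound the number of Gaussian measurements that achieve this. In their experiments, however, a learned sensing network outperforms the Gaussian matrix, and their bound says nothing about such a sensor. In this paper we ask: *how complex must a sensing network be, compared with the generator, to beat the linear sample complexity?*

## 2 Prior Art

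Bora et al. (2017) introduced the S-REC and showed that $O(kd\log h)$ Gaussian measurements satisfy it on the range of a ReLU generator. Killedar et al. (2021) obtained $O(sd\log(kh/s))$ for sparse latents. Their sensing network follows Wu et al. (2019), who train the sensor to preserve distances.

Kamath et al. (2019) and Liu and Scarlett (2019) proved lower bounds for linear measurements. The latter obtain $\Omega(kd\log h/\log n)$ for ReLU generators, and $\Omega(kd\log h)$ in some regimes. Their hard ranges contain large well-separated sets. By a volume argument such sets obstruct nonlinear embeddings too, so these examples do not separate the two kinds of sensor. Similarly, Iwen et al. (2021) showed that random matrices are nearly as good as arbitrary maps for worst-case manifolds of given volume and reach. In the opposite direction, a set can have small Assouad dimension while its difference set, which governs linear embeddings, does not (Robinson, 2011). None of these results depends on the complexity of the nonlinear map.

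Encoder complexity has been studied for other tasks. Lei et al. (2018) count linear pieces to show that every fixed architecture fails to flatten some manifold homeomorphically. Pareek and Risteski (2021) compare the size of a generator with that of an encoder approximating its posterior. Neither work trades complexity against the number of measurements.

Our proofs borrow several devices. Triangle waves and the counting of pieces along a line come from Telgarsky (2016). Reading bits from a real input is standard in VC lower bounds (Bartlett et al., 2019). Triangular maps that are parallel to evaluate and sequential to invert underlie autoregressive flows (Kingma et al., 2016). Slow spirals are classical examples of near-isometries (John, 1961), and our extension formula adapts that of McShane (1934).

### 2.1 Motivation and Contribution

Nonlinear sensing is most promising when $G$ is well conditioned. The sensor can then undo $G$ and compress the sparse latent vector, so that the depth of $G$ disappears from the measurement count. We determine the price of this saving.

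- Theorem 5 gives a trade-off between the number of measurements and the number of linear pieces of the sensor.
- Theorem 6 locates the threshold at which nonlinearity starts to help, including the leading constant in its exponent. It gives the order of the sample complexity on both sides.
- Theorem 7 gives a sensing network that matches the resulting depth lower bound.

The lower bounds are unconditional and allow the sensor to depend arbitrarily on $G$. To our knowledge, they are the first for generative compressed sensing that depend on the architecture of the sensor.

## 3 Signal and Sensing Models

Norms are Euclidean unless marked, and $\log$ has base 2. The depth of a network is its number of hidden layers, and its width is the largest number of units in one of them. Weights are unrestricted and the output layer is affine.

### 3.1 Nearly Isometric Generators

A map is *$\epsilon$-isometric* on a set if it multiplies every distance in that set by a factor in $[1-\epsilon,1+\epsilon]$. Fix $0<\epsilon\le 1/10$; implied constants may depend on it. Let $\mathcal G_\epsilon$ be the class of ReLU networks $G:\mathbb R^k\to\mathbb R^n$ of depth at most $d$ and width at most $h$ that are $\epsilon$-isometric on $\Sigma_s$. Put
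$$\mathcal S_G=\{G(z):z\in\Sigma_s,\ \|z\|\le1\},\qquad \Lambda=sd\log(h/s).$$
We assume throughout that, for a large constant $C_0=C_0(\epsilon)$,
$$2\le s\le k\le h,\qquad d\ge10,\qquad C_0\,s\log(2k/s)\le n\le h/C_0.\tag{3}$$
This allows both the choice $k=n$ of Killedar et al. and the dense latent space $k=s$.

### 3.2 Piecewise-Linear Sensors

**Definition 1.** Let $0<\gamma\le1$ and $\delta\ge0$. A sensor $\Phi$ satisfies the two-sided S-REC$(\mathcal S,\gamma,\delta)$ if, for all $x,x'\in\mathcal S$,
$$\gamma\|x-x'\|-\delta\le\|\Phi(x)-\Phi(x')\|\le\|x-x'\|+\delta.$$

The left inequality is the condition of Bora et al. It implies that any point of $\mathcal S$ fitting $y$ at least as well as $x\in\mathcal S$ lies within $(2\|\text{noise}\|+\delta)/\gamma$ of $x$. The right inequality fixes the scale. Without it, a large multiple of a generic matrix with $2s+1$ rows would qualify. From now on, S-REC means the two-sided condition.

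**Definition 2.** The *line complexity* $P(\Phi)$ is the least $P$ for which $\mathbb R^n$ has a finite partition into convex cells such that $\Phi$ is affine on each cell and every line meets at most $P$ cells.

Continuity is not required. A matrix has $P=1$. A ReLU or leaky ReLU network of depth $D$ and width $w$, fully connected or convolutional, has
$$P(\Phi)\le(w+1)^D.\tag{4}$$
Indeed, take the cells to be the activation regions. On an interval where the earlier layers have a fixed activation pattern, each unit of the next layer switches at most once.

## 4 A Generator That Hides a Cube

The range of a nearly isometric generator cannot contain all vertices of a very high-dimensional cube. It can, however, contain them two at a time, at different positions.

**Definition 3.** A set $\mathcal S\subset\mathbb R^n$ *carries an $(N,b,\sigma,\rho)$ sliding cube* if there are a linear map $U:\mathbb R^b\to\mathbb R^n$ and a linear isometry $V:\mathbb R^N\to\mathbb R^n$ with the following property. For all $p,p'\in\{0,1\}^N$, every closed axis-parallel box of side $\sigma$ in $[0,1]^b$ contains a point $t$ such that
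$$Ut+\rho Vp\in\mathcal S\quad\text{and}\quad Ut+\rho Vp'\in\mathcal S.$$

A sensor that is affine over a stretch in which every pair appears must separate all pairs at once. We therefore want the period $\sigma$ to be small. A network of depth $d$ can fold one coordinate only about $h^d$ times. We fold $r$ coordinates in parallel and use a triangular shear to arrange these folds in series along a single output direction.

**Lemma 1.** *There is $C_1=C_1(\epsilon)$ with the following property. Let $r,\beta,J,q$ be positive integers with $J\le\beta(d-9)$ and $4q\le L:=rJ$. Then there are a number $\rho\ge2^{-L}C_1^{-r}q^{-3}$ and a ReLU network $G_0:\mathbb R^{r+1}\to\mathbb R^{r+1+q}$ such that:*

1. *$G_0$ has depth at most $d$ and width at most $r2^\beta+C_1(r+q)$;*
2. *$G_0$ is $\epsilon$-isometric on $\mathbb R^{r+1}$;*
3. *the image of the ball of radius 2 carries a $(j,1,2^{4j+5-L},\rho)$ sliding cube for every $1\le j<q$.*

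All proofs are in the supplementary document.

To assemble a generator, take $\beta=\lfloor\log(h/(2s))\rfloor$ and an integer $b\ge1$ with $b(r+1)\le s$ and $bq\le n/4$. Apply $b$ copies of $G_0$ to disjoint groups of latent coordinates. To any remaining coordinates, apply a matrix $B$ with $O(s\log(2k/s))\le n/2$ rows that is $\epsilon$-isometric on $s$-sparse vectors. Pad the output with zeros, call the result $\tilde G$, and set
$$G(z)=\tilde G(2\sqrt b\,z)/(2\sqrt b).$$
By (3), this uses at most $s+n/4+n/2\le n$ outputs and has width at most $h/2+C_1(s+n/4)+n\le h$. Hence $G\in\mathcal G_\epsilon$. Applying Lemma 1 in each group shows that
$$\mathcal S_G\text{ carries a }\Big(bj,\ b,\ 2^{4j+5-L},\ \frac{\rho}{2\sqrt b}\Big)\text{ sliding cube for every }1\le j<q.\tag{5}$$

Let $G^*$ be the generator with $b=1$, $r=s-1$, $J=\beta(d-9)$ and $q=\lfloor\min\{L,n\}/4\rfloor$. Its value of $L$ is
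$$L^*=(s-1)(d-9)\lfloor\log(h/(2s))\rfloor,$$
which is $(1-o(1))\Lambda$ as $s,d,h/s\to\infty$.

## 5 Sample Complexity Results for the Nonlinear Model

We first show that a sliding cube forces either many measurements or many pieces.

**Lemma 2.** *Suppose $\mathcal S$ carries an $(N,b,\sigma,\rho)$ sliding cube. Let $\Phi$ have $m$ outputs and satisfy S-REC$(\mathcal S,\gamma,\delta)$ with $\delta\le\gamma\rho/4$. If $N>8m\ln(34/\gamma)$, then*
$$P(\Phi)>\frac{\gamma}{32\,b^2\sigma}.$$

The next lemma records the two benchmark rates. It is standard: part (a) is the argument of Bora et al., with the latent supports counted once.

**Lemma 3.** *Let $G\in\mathcal G_\epsilon$ and $0\le\delta\le1$.*

*(a) Some matrix with $O(\min\{n,\Lambda,s\log(h/\delta)\})$ rows satisfies S-REC$(\mathcal S_G,1/2,\delta)$.*

*(b) If $\delta\le\gamma/10$, every sensor satisfying S-REC$(\mathcal S_G,\gamma,\delta)$ has $m=\Omega\big(s\log(2k/s)/\log(2/\gamma)\big)$.*

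The lower rate is attained once the sensor has about as many pieces along a line as the generator can have in total.

**Lemma 4.** *Every $G\in\mathcal G_\epsilon$ has sensors with $O(s\log(2k/s))$ outputs of the following two kinds.*

*(a) A continuous sensor satisfying S-REC$(\mathcal S_G,1/2,0)$, with $\log P\le s(d+1)\log(eh/s)+O(\log(hd))$.*

*(b) For each $0<\delta\le1$, a sensor satisfying S-REC$(\mathcal S_G,1/2,\delta)$, with $P=O(n^{3/2}/\delta)$.*

Lemmas 1 and 2 give the trade-off.

**Theorem 5.** *Every sensor with $m$ outputs that satisfies S-REC$(\mathcal S_{G^*},\gamma,0)$ obeys*
$$36\,m\ln(34/\gamma)\ \ge\ \min\{n,\ L^*-\log P(\Phi)\}.$$
*For a sensing network of depth $D$ and width $w$, the right side is at least $\min\{n,\ L^*-D\log(w+1)\}$.*

In particular, even a learned matrix needs $\Omega(\min\{n,\Lambda\})$ rows for fixed $\gamma$, however close the generator is to an isometry.

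For the main result, let $m^*(P,\delta)$ be the least $m$ such that every $G\in\mathcal G_\epsilon$ has a sensor with $m$ outputs and line complexity at most $P$ that satisfies S-REC$(\mathcal S_G,\gamma,\delta)$.

**Theorem 6.** *Fix $0<\gamma\le1/2$ and $0<\eta<1$. There is $C=C(\epsilon,\gamma,\eta)$ such that the following holds whenever $s,d,h/s\ge C$ and $0\le\delta\le h^{-C}$. With $T=\min\{\Lambda,\log(1/\delta)\}$,*
$$m^*(P,\delta)=\begin{cases}\Theta\big(\min\{n,\ \Lambda,\ s\log(1/\delta)\}\big)&\text{if }0\le\log P\le(1-\eta)T,\\[4pt] \Theta\big(s\log(2k/s)\big)&\text{if }\log P\ge(1+\eta)T.\end{cases}$$
*The implied constants depend only on $\epsilon,\gamma,\eta$, and $\log(1/0)=\infty$.*

Below the threshold, a matrix is optimal up to a constant factor. Above it, further pieces gain at most a constant factor. For $\delta=0$ and $k=n=\Theta(h)$ with $n\ge\Lambda$, the sample complexity drops by a factor of order $d$ across the threshold.

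## 6 A Sequential Sensing Network

The sensors of Lemma 4 can have exponential size. For $G^*$, a network of polynomial size suffices. It undoes the shear one coordinate at a time.

**Theorem 7.** *For every $w\ge C_0n$ there is a ReLU network with $O(s\log(2k/s))$ outputs, width at most $w$, and depth at most*
$$\frac{L^*}{\lfloor\log(w/2)\rfloor}+s+5$$
*that satisfies S-REC$(\mathcal S_{G^*},1/2,0)$.*

Take $\gamma=1/2$, $w=h$ and $n\ge\Lambda$, and let $s,d\to\infty$ with $\log s=o(\log h)$. By Theorem 5, every sensing network for $G^*$ with $o(\Lambda)$ outputs has depth at least $(1-o(1))sd$. By Theorem 7, depth $(1+o(1))sd$ already gives the optimal order of measurements. Thus the sensor must be asymptotically $s$ times deeper than the generator.

## 7 Conclusions

For well-conditioned sparse-latent generators, nonlinear sensing can remove the generator's depth from the sample complexity. In the worst case, it does so only when the sensor has about $\min\{(h/s)^{sd},1/\delta\}$ pieces along a line.

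These results concern the uniform guarantee expressed by the S-REC. They do not address average error on a data set, or recovery of one fixed signal, where random matrices can exploit a small doubling dimension (Indyk and Naor, 2007). They also do not cover sensors with smooth activations. It remains open whether every generator in $\mathcal G_\epsilon$ has a sensing network of polynomial size with $O(s\log(2k/s))$ outputs.

# Supplementary Document

CPWL means continuous and piecewise affine with finitely many pieces. We use five known facts.

1. Given $K$ subspaces of dimension at most $l$, a matrix with $m=O_\epsilon(l+\log K)$ rows and independent $\mathcal N(0,1/m)$ entries is $\epsilon$-isometric on each of them with probability at least $0.9$ (Baraniuk et al., 2008). In particular, $O(s\log(2k/s))$ rows suffice for $\Sigma_s$.
2. Every CPWL function on $\mathbb R^2$ is a ReLU network with two hidden layers (Arora et al., 2018).
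3. For a nonempty polyhedron $Y=\{x:\varphi_j(x)\le0\text{ for all }j\}$ with affine $\varphi_j$, there is $c>0$ such that $\sum_j\varphi_j(x)_+\ge c\operatorname{dist}(x,Y)$ for all $x$ (Hoffman, 1952).
4. A sequence on $K$ symbols with no equal neighbours and no alternating subsequence of length five has length $O(K\log 2K)$ (Davenport and Schinzel, 1965).
5. A subset of $\mathbb R^m$ with all mutual distances in $[\Delta,A\Delta]$ has at most $(1+2A)^m$ points, by comparing volumes.

## A Proof of Lemma 1

Put $\kappa=\epsilon/3$. The latent vector is $(z,a)\in\mathbb R^r\times\mathbb R$.

**Step 1: a spiral.** We construct $\theta\in(0,1)$ and a CPWL map $\Gamma=(\Gamma_1,\Gamma_2):\mathbb R^2\to\mathbb R^2$, both depending only on $\kappa$, such that for $\lambda\ge0$:

- (i) $\Gamma(\cdot,\lambda)$ is $\kappa$-isometric;
- (ii) $\Gamma(a,\cdot)$ is 3-Lipschitz, $\Gamma(a,0)=(a,0)$, and $|\Gamma_2(a,\lambda)|\le\lambda$;
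- (iii) $\Gamma(a,\lambda)=(0,a)$ when $|a|\le\theta\lambda$.

Let $\chi$ be a CPWL map of the plane that is the identity on the disc of radius $1/4$ and vanishes outside the unit disc. Let $R$ be the rotation by $\pi/(2M)$, with $M$ so large that $(R-I)\chi$ is $\kappa/2$-Lipschitz. Then $\Psi_0=\mathrm{id}+(R-I)\chi$ is a homeomorphism, and both it and its inverse are $(1+\kappa)$-Lipschitz. It equals $R$ on the small disc and the identity outside the unit disc, so it preserves the annulus between them.

Set $\Psi_i(y)=4^{-i}\Psi_0(4^iy)$ and $\Psi=\Psi_0\circ\dots\circ\Psi_{M-1}$. Each annulus $4^{-i-1}\le\|y\|\le4^{-i}$ is preserved by all factors, and all factors except $\Psi_i$ act on it isometrically. Hence $\Psi$ and $\Psi^{-1}$ are $(1+\kappa)$-Lipschitz. Moreover, $\Psi$ is the identity outside the unit disc and a quarter turn on the disc of radius $\theta=4^{-M}$.

Define $\Gamma(a,\lambda)=\lambda\Psi(a/\lambda,0)$ for $\lambda>0$, and $\Gamma(a,\lambda)=(a,0)$ otherwise. This map is continuous, linear on each of finitely many cones, and equal to $(a,0)$ for $|a|\ge\lambda$. For $\xi=a/\lambda\in(-1,1)$, its $\lambda$-derivative, where it exists, is $\Psi(\xi,0)-\xi\,\partial_1\Psi(\xi,0)$, of norm at most 3. Properties (i)–(iii) follow.

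**Step 2: the shear.** Let $W_l(\tau)=\operatorname{dist}(2^l\bar\tau,2\mathbb Z)$, where $\bar\tau$ is the point of $[0,1]$ nearest to $\tau$. Then $W_l$ is $2^l$-Lipschitz and $W_l\circ W_{l'}=W_{l+l'}$. With $c_i=(\kappa2^{-J})^{i-1}$, define $x(z)\in\mathbb R^r$ by
$$x_1=z_1,\qquad x_{i+1}=z_{i+1}-c_{i+1}W_J(z_i/c_i).\tag{6}$$
The map $z\mapsto x(z)-z$ is $\kappa$-Lipschitz. Define also
$$\omega_{(i-1)J+l}=W_l(z_i/c_i)\quad(1\le i\le r,\ 0\le l<J),\qquad y_i=\omega_{L-4i}\quad(1\le i\le q).$$
Each $y_i$ is $H$-Lipschitz in $z$, where $H=2^L\kappa^{-r}$. Along the curve $z_i(\tau)=c_iW_{(i-1)J}(\tau)$, $\tau\in[0,1]$, we have
$$x=(\tau,0,\dots,0),\qquad y_i=W_{L-4i}(\tau),\qquad\|z(\tau)\|^2\le2.\tag{7}$$

**Step 3: reading two vertices.** Assign the five symbols $00,01,10,11,\mathrm{stop}$ to the intervals $[3l/16,(3l+1)/16]$, $0\le l\le4$. The map $W_4$ sends each of these intervals onto $[0,1]$. Let $I$ be their union, and put $\phi(y)=\min\{1,32\operatorname{dist}(y,I)\}$.

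Choose 32-Lipschitz CPWL functions $f,f',g:\mathbb R\to[0,1]$ that are constant within distance $1/32$ of each interval. Their values $(f,f',g)$ there are $(\xi,\xi',0)$ for the symbol $\xi\xi'$, and $(0,0,1)$ for stop. With $g_{<i}=\sum_{l<i}g(y_l)$, put
$$p_i=(f(y_i)-g_{<i})_+,\qquad p_i'=(f'(y_i)-g_{<i})_+,\qquad E=\sum_{i=1}^q(\phi(y_i)-g_{<i})_+,$$
$$\nu=\|p'-p\|_1,\qquad\lambda=\lambda_0(\min\{1,\nu\}-E)_+,\qquad\lambda_0=\frac{\kappa}{320q^2H}.$$

Suppose $E<1$ and read $y_1,y_2,\dots$ in order. Until a stop has been read, $g_{<i}=0$. Hence $\phi(y_i)<1$, and $y_i$ encodes a symbol exactly. From the first stop onward, $p_i=p'_i=0$. Therefore, on the open set $\{z:\lambda>0\}$, the vectors $p,p'$ are binary and distinct. Being continuous, they are locally constant there.

**Step 4: the map and its distortion.** Let $\rho=\theta\lambda_0/q$. This satisfies the stated bound if $C_1\ge320/(\theta\kappa^2)$. Define $G_0(z,a)=(x(z),F_z(a))$, where
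$$F_z(a)=\Big(\Gamma_1(a,\lambda),\ \ \rho p+\Gamma_2(a,\lambda)\frac{p'-p}{\sqrt\nu}\Big)\tag{8}$$
and the last term is read as zero when $\lambda=0$. When $\lambda>0$, the vector $(p'-p)/\sqrt\nu$ has unit length. By (i), every $F_z$ is thus $\kappa$-isometric.

Each $p_i$, each $p_i'$ and each summand of $E$ is $32qH$-Lipschitz in $z$. So $p$ is $32q^2H$-Lipschitz and $\lambda$ is $96q^2H\lambda_0$-Lipschitz. Fix $a$. By (ii) and Step 3, the map $z\mapsto F_z(a)-(0,\rho p)$ is continuous, constant on $\{\lambda=0\}$, and locally $288q^2H\lambda_0$-Lipschitz elsewhere. Hence $z\mapsto F_z(a)$ is $\kappa$-Lipschitz.

It follows that $G_0(z,a)-G_0(\tilde z,\tilde a)$ differs from $(z-\tilde z,\ F_z(a)-F_z(\tilde a))$ by at most $2\kappa\|z-\tilde z\|$ in norm. Thus $G_0$ is $3\kappa$-isometric, which proves claim 2.

**Step 5: the network.** The functions $W_0,\dots,W_\beta$ are linear combinations of the same $2^\beta+1$ units $(\tau-l2^{-\beta})_+$, $0\le l\le2^\beta$. By composition, $\lceil J/\beta\rceil\le d-9$ layers of $r(2^\beta+1)$ units produce $x$ and all $y_i$. We carry $O(r+q)$ values forward, at two units each.

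For products we use the one-layer gate
$$c\star v=(v+c-1)_+-(-v+c-1)_+.$$
It equals $cv$ if $c\in\{0,1\}$ and $|v|\le1$, and it vanishes whenever $v=0$. Nine more layers complete the network.

| Layers | Quantities computed |
|---|---|
| 1 | $f,f',g,\phi$ at each $y_i$ |
| 2 | $p,p',E$ |
| 3 | $\nu$ |
| 4 | $\min\{1,\nu\}$ and $\pi_l=(1-\lvert\nu-l\rvert)_+$ for $1\le l\le q$ |
| 5 | $\lambda$ |
| 6, 7 | $\Gamma(a,\lambda)$, by Fact 2 |
| 8 | $\zeta=\sum_l l^{-1/2}(\pi_l\star\Gamma_2)$ |
| 9 | $\rho p_i+p_i'\star\zeta-p_i\star\zeta$ for $1\le i\le q$ |

If $\lambda>0$, all gates have binary first arguments and $\zeta=\Gamma_2/\sqrt\nu$. If $\lambda=0$, then $\Gamma_2=\zeta=0$. In both cases the result agrees with (8). These layers have width $O(r+q)$, which proves claim 1.

**Step 6: the sliding cube.** Fix $j<q$ and $v,v'\in\{0,1\}^j$, padded with zeros to length $q$. Consider the word
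$$v_1v_1',\ \dots,\ v_jv_j',\ \mathrm{stop}.$$
Since $W_4$ maps each symbol interval onto $[0,1]$, we can successively choose $\xi_1,\dots,\xi_{j+1}$ in the intervals of these symbols with $W_4(\xi_{i+1})=\xi_i$.

The wave $W_{L-4j-4}$ has period $2^{4j+5-L}$. Every subinterval of $[0,1]$ of that length therefore contains a point $\tau$ at which it equals $\xi_{j+1}$. By (7), at $z=z(\tau)$ we have $y_i=\xi_i$ for $i\le j+1$. Hence $p=v$, $p'=v'$ and $E=0$.

The choice $a=0$ gives the output $(\tau,0,\dots,0,\rho v)$. If $v'\ne v$, then $\lambda=\lambda_0$, and by (iii) the choice $a=\rho\sqrt\nu\le\theta\lambda_0$ gives $(\tau,0,\dots,0,\rho v')$. Both latent vectors have norm at most 2. This proves claim 3. ∎

## B Proof of Lemma 2

Suppose that $P=P(\Phi)\le\gamma/(32b^2\sigma)$. Put $\alpha=1/(4b^2P)$, so that $\sigma/\alpha\le\gamma/8$. Write $X(t,p)=Ut+\rho Vp$.

Call $t\in[0,1]^b$ *good for $p$* if the $2b$ points $t\pm b\alpha e_i$ lie in $[0,1]^b$ and $X(\cdot,p)$ maps them into the cell containing $X(t,p)$. On each unit segment parallel to $e_i$, the cells cut out at most $P$ intervals. The condition in direction $i$ therefore fails on a set of measure at most $2b\alpha P=1/(2b)$. So for each $p$, the good points have measure at least $1/2$.

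By averaging, some $t_0$ is good for all $p$ in a set $\mathcal P$ of at least $2^{N-1}$ vertices. The convex hull of the points $t_0\pm b\alpha e_i$ contains the box $Q=t_0+[-\alpha,\alpha]^b$. Since cells are convex, $\Phi(X(\cdot,p))$ is affine on $Q\subset[0,1]^b$ for every $p\in\mathcal P$.

Fix distinct $p,p'\in\mathcal P$ and consider the affine map
$$g(t)=\frac{\Phi(X(t,p))-\Phi(X(t,p'))}{\rho\|p-p'\|},\qquad t\in Q.$$
Let $\mu=\max_Q\|g\|$. Comparing opposite points of $Q$ gives
$$\|g(t)-g(t')\|\le\mu\|t-t'\|_\infty/\alpha.$$

By Definition 3, every point of $Q$ is within $\ell_\infty$-distance $\sigma$ of some $t\in Q$ with $X(t,p),X(t,p')\in\mathcal S$. At such a point the S-REC gives $3\gamma/4\le\|g(t)\|\le5/4$. Hence $\mu\le5/4+\mu/8$, so $\mu\le2$. Consequently
$$\gamma/2=3\gamma/4-2\gamma/8\le\|g(t_0)\|\le2.\tag{9}$$
This holds at the same point $t_0$ for all pairs in $\mathcal P$.

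By Hoeffding's inequality, a Hamming ball of radius $N/4$ has at most $2^Ne^{-N/8}$ points. Greedy selection gives at least $e^{N/8}/2$ vertices in $\mathcal P$ with mutual Euclidean distances in $[\sqrt N/2,\sqrt N]$. By (9), their images under $\Phi(X(t_0,\cdot))$ have mutual distances in $[\gamma\rho\sqrt N/4,\ 2\rho\sqrt N]$. Fact 5 yields
$$e^{N/8}\le2(1+16/\gamma)^m\le(34/\gamma)^m,$$
contrary to the hypothesis on $N$. ∎

## C Proof of Lemma 3

(a) On a coordinate subspace of dimension $s$, each layer splits each existing region into at most $\sum_{i\le s}\binom hi\le(eh/s)^s$ full-dimensional parts. Thus $\Sigma_s$ is covered by $K$ closed $s$-dimensional polyhedra on which $G$ is affine, where
$$K\le\binom ks(eh/s)^{sd}\le(eh/s)^{s(d+1)}.\tag{10}$$
Each is cut out of its subspace by at most $hd$ inequalities. Differences of points in $\mathcal S_G$ lie in $K^2$ subspaces of dimension at most $2s+1$. By Fact 1, a rescaled Gaussian matrix with $O(\Lambda)$ rows suffices. The identity has $n$ rows.

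For $\delta>0$, the set $\mathcal S_G$ has a $\delta/(10\sqrt n)$-net of size $(h/\delta)^{O(s)}$. With positive probability, a Gaussian matrix with $O(s\log(h/\delta))$ rows is $0.1$-isometric on this net and has Frobenius norm at most $2\sqrt n$. After division by $1.1$, it satisfies the S-REC by the triangle inequality.

(b) Take $s$ disjoint groups of $\lfloor k/s\rfloor$ coordinates and place one entry $\pm s^{-1/2}$ in each. These unit vectors correspond to words of length $s$ over $2\lfloor k/s\rfloor$ letters. The Gilbert–Varshamov bound gives $2^{\Omega(s\log(2k/s))}$ words that pairwise differ in at least $s/4$ places. The corresponding vectors have mutual distances in $[1/2,2]$, so their images under $\Phi\circ G$ have mutual distances in $[\gamma/4,3]$. Fact 5 finishes the proof. ∎

## D Proof of Lemma 4

Let $A$ have $m=O(s\log(2k/s))$ rows and be $0.1$-isometric on $\Sigma_s$. On $Y=G(\Sigma_s)$, the map $\psi=\frac9{11}A\circ G^{-1}$ satisfies S-REC$(Y,1/2,0)$. It remains to extend or approximate $\psi$ with small line complexity.

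(a) The generator is affine and injective on each polyhedron counted in (10). Hence $Y$ is a union of $K$ polyhedra $Y_i$, each defined by at most $hd+2n$ affine inequalities $\varphi_{ij}\le0$. On $Y_i$, the map $\psi$ agrees with an affine map $\psi_i:\mathbb R^n\to\mathbb R^m$. For each output coordinate $l$, set
$$\Phi^{(l)}(x)=\min_{i\le K}\Big[\psi_i^{(l)}(x)+M\sum_j\varphi_{ij}(x)_+\Big].\tag{11}$$

For $x\in Y$, comparison with the nearest point of $Y_i$ gives
$$\|\psi_i(x)-\psi(x)\|\le(1+\operatorname{Lip}\psi_i)\operatorname{dist}(x,Y_i).$$
By Fact 3, for large $M$ every term of (11) is at least $\psi^{(l)}(x)$ on $Y$, with equality when $x\in Y_i$. So $\Phi=\psi$ on $Y$.

Partition $\mathbb R^n$ according to which $\varphi_{ij}$ are positive and which index is the least minimizer in (11) for each $l$. The cells are convex, and $\Phi$ is affine on each. Put $K'=K(hd+2n+1)$ and fix a line. The set of positive $\varphi_{ij}$ changes at most $K'$ times along it.

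For fixed $l$, the terms of (11) restrict to at most $K'$ affine pieces in total, each defined on an interval. Where two pieces are both defined, the set on which one is preferred to the other is an interval. So the sequence of minimizing pieces has no alternation of length five: its three middle points would lie in both domains and contradict this. By Fact 4, the sequence has length $O(K'\log K')$.

Therefore $P(\Phi)=O(mK'\log K')$. Since $m$, $n$ and $\log K$ are all $O(hd)$, the claim follows from (10).

(b) The set $\mathcal S_G$ lies in a box of side 3. Using $O(n^{3/2}/\delta)$ axis-parallel hyperplanes, partition $\mathbb R^n$ into half-open cells so that those meeting $\mathcal S_G$ have diameter at most $\delta/2$. On each such cell, let $\Phi$ be the value of $\psi$ at one of its points in $\mathcal S_G$. Elsewhere let $\Phi=0$. Then $\|\Phi-\psi\|\le\delta/2$ on $\mathcal S_G$, which gives the S-REC. A line changes sides of each hyperplane at most once, which gives the bound on $P$. ∎

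## E Proof of Theorem 5

Put $\mu=m\ln(34/\gamma)>3.5$ and $j=\lfloor8\mu\rfloor+1$. If $j\ge q$, then
$$\min\{n,L^*\}\le4q+3\le32\mu+7\le36\mu.$$
If $j<q$, then (5) and Lemma 2 give
$$\log P(\Phi)>L^*-4j-10-\log(1/\gamma)\ge L^*-36\mu,$$
because $14+\log(1/\gamma)\le4\mu$. The statement for networks follows from (4). ∎

## F Proof of Theorem 6

Write $\ell=\log(1/\delta)\ge C\log h$. Lemma 3 gives the upper bound in the first case and the lower bound in the second. For large $C$, the two sensors of Lemma 4 have $\log P\le(1+\eta)\Lambda$ and $\log P\le(1+\eta)\ell$, respectively. This gives the upper bound in the second case.

For the remaining lower bound, use the generator of Section 4. Put $J_*=\beta(d-9)$ and $L_0=(1-\eta/4)T$, and choose
$$r=\Big\lceil\frac{L_0}{J_*}\Big\rceil,\quad J=\Big\lfloor\frac{L_0}r\Big\rfloor,\quad L=rJ,\quad b=\Big\lfloor\frac s{r+1}\Big\rfloor,\quad q=\Big\lfloor\min\Big\{\frac{\eta L}{16},\frac n{4b}\Big\}\Big\rfloor.$$

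For large $C$ we have $L_0\le(s-1)J_*$, so $r\le s-1$ and $b\ge s/(4r)$. Also $J\le J_*$ and $L_0/r\ge\min\{L_0,J_*/2\}$, so $J$ tends to infinity with $C$. Hence $(1-\eta/2)T\le L\le L_0$ and $q\ge2$. All conditions of Section 4 hold. We apply (5) with $j=q-1$ and check the three quantities in Lemma 2.

*Dimension.* Since $bL\ge sJ/4=\Omega(\min\{s\ell,\Lambda\})$, the cube has dimension
$$N=b(q-1)=\Omega(\min\{n,\Lambda,s\ell\}).$$

*Slack.* There is nothing to check if $\delta=0$. Otherwise let $\rho'=\rho/(2\sqrt b)$. Using $r\le\ell/J$ and $b,q\le h$, we get
$$\log\frac4{\gamma\rho'}\le L+r\log C_1+O(\log h)\le\Big(1-\frac\eta4+\frac{\log C_1}J+O\Big(\frac1C\Big)\Big)\ell\le\ell.$$
Thus $\delta\le\gamma\rho'/4$.

*Period.* Here $\sigma=2^{4q+1-L}$ and $T\ge C\log s$, so
$$\log\frac\gamma{32b^2\sigma}\ge\Big(1-\frac\eta4\Big)L-2\log s-O(1)\ge(1-\eta)T.$$

By Lemma 2, a sensor satisfying the S-REC with $\log P(\Phi)\le(1-\eta)T$ has $m\ge N/(8\ln(34/\gamma))$. ∎

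## G Proof of Theorem 7

The dilation in the definition of $G^*$ is absorbed into the first and last affine maps of the sensor. So consider an input $(x,\Gamma_1,u,Bz')$, where $(x,\Gamma_1,u)=G_0(z,a)$ and $z'$ denotes the remaining latent coordinates.

By (6), $z_1=x_1$ and $z_{i+1}=x_{i+1}+c_{i+1}W_J(z_i/c_i)$. With $\beta'=\lfloor\log(w/2)\rfloor$, all waves of one coordinate take $\lceil J/\beta'\rceil$ layers. Thus $r$ successive rounds recover $z$ and every $y_i$.

The first four layers of the table in Section A then give $p$, $p'$ and the $\pi_l$. With $\tilde u=u-\rho p$, one more layer computes
$$\sum_i(p'_i\star\tilde u_i-p_i\star\tilde u_i)=\sqrt\nu\,\Gamma_2.$$
This has absolute value at most $\sqrt q\,\lambda_0\le1$, so another layer, identical to layer 8, returns $\Gamma_2$. When $\lambda=0$, we have $\tilde u=0$ and both layers correctly return zero.

The sensor outputs $\frac9{11}(z,\Gamma_1,\Gamma_2,Bz')$. By the argument of Step 4, the map
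$$(z,a,z')\mapsto(z,\Gamma(a,\lambda(z)),Bz')$$
is $\epsilon$-isometric on $\Sigma_s$, as is the generator. So the sensor multiplies distances in $\mathcal S_{G^*}$ by factors in $[(9/11)^2,1]\subset[1/2,1]$.

It has $O(s\log(2k/s))$ outputs and width $2^{\beta'}+O(n)\le w$. Its depth is $r\lceil J/\beta'\rceil+6\le L^*/\beta'+s+5$. ∎

## References

- R. Arora, A. Basu, P. Mianjy and A. Mukherjee. Understanding deep neural networks with rectified linear units. *ICLR*, 2018.
- R. Baraniuk, M. Davenport, R. DeVore and M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constr. Approx.*, 2008.
- P. Bartlett, N. Harvey, C. Liaw and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.
- A. Bora, A. Jalal, E. Price and A. Dimakis. Compressed sensing using generative models. *ICML*, 2017.
- H. Davenport and A. Schinzel. A combinatorial problem connected with differential equations. *Amer. J. Math.*, 1965.
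- A. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 1952.
- P. Indyk and A. Naor. Nearest-neighbor-preserving embeddings. *ACM Trans. Algorithms*, 2007.
- M. Iwen, B. Schmidt and A. Tavakoli. Lower bounds on the low-distortion embedding dimension of submanifolds of $\mathbb R^n$. arXiv:2105.13512, 2021.
- F. John. Rotation and strain. *Comm. Pure Appl. Math.*, 1961.
- A. Kamath, S. Karmalkar and E. Price. Lower bounds for compressed sensing with generative models. arXiv:1912.02938, 2019.
- V. Killedar, P. K. Pokala and C. S. Seelamantula. Learning generative prior with latent space sparsity constraints. arXiv:2105.11956, 2021.
- D. Kingma, T. Salimans, R. Jozefowicz, X. Chen, I. Sutskever and M. Welling. Improved variational inference with inverse autoregressive flow. *NeurIPS*, 2016.
- N. Lei, Z. Luo, S.-T. Yau and D. X. Gu. Geometric understanding of deep learning. arXiv:1805.10451, 2018.
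- Z. Liu and J. Scarlett. Information-theoretic lower bounds for compressive sensing with generative models. arXiv:1908.10744, 2019.
- E. McShane. Extension of range of functions. *Bull. Amer. Math. Soc.*, 1934.
- D. Pareek and A. Risteski. The effects of invertibility on the representational complexity of encoders in variational autoencoders. arXiv:2107.04652, 2021.
- J. Robinson. *Dimensions, Embeddings, and Attractors*. Cambridge University Press, 2011.
- M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.
- Y. Wu, M. Rosca and T. Lillicrap. Deep compressed sensing. *ICML*, 2019.
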